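# SHARP STEP-SIZE CONDITIONS FOR THE HYBRID METHOD FOR HÖLDER CONTINUOUS MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a monotone operator of a real Hilbert space into itself which has a zero and is $\nu$-Hölder continuous on bounded sets, where $0<\nu\le 1$. We prove that the error-free hybrid proximal point method with step sizes $\lambda_n$ converges strongly if $\sum\lambda_n^{2-\nu}=\infty$, and that $\sum\lambda_n^{2/(1+\nu)}=\infty$ suffices if $A$ is the gradient of a convex function. For the Solodov–Svaiter form of the method with nonincreasing step sizes, each condition is also necessary for convergence on the whole of its class: the first in infinite dimension, and the second in dimension at least two.

2020 *Mathematics Subject Classification*: 47H05, 47J25, 90C25.

*Key words and phrases*: Strong convergence, Hybrid method, Proximal point algorithm, Monotone operator, Hölder continuity.

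## 1. Introduction

In what follows, $H$ is a real Hilbert space, $(\cdot,\cdot)$ is its inner product, and $P_C$ is the metric projection onto a closed convex set $C$. Let $A$ be a maximal monotone operator on $H$ with $F=A^{-1}0\ne\emptyset$, and put $J_\lambda=(I+\lambda A)^{-1}$. For $\{\lambda_n\}\subset(0,\infty)$ and $a\in(-1,1]$, the hybrid method, which goes back to Haugazeau [7], takes the form

$$(1)\qquad\begin{cases}x_0\in H,\\ y_n=J_{\lambda_n}x_n,\\ C_n=\{z\in H\mid \|y_n-z\|^2\le\|x_n-z\|^2-a\|x_n-y_n\|^2\},\\ Q_n=\{z\in H\mid (x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0).\end{cases}$$

Under the assumption $\inf\lambda_n>0$, strong convergence to $z_0=P_F(x_0)$ was proved by Solodov and Svaiter [11] for $a=1$ and by Nakajo and Takahashi [10] for $a=0$; see also Bauschke and Combettes [2]. Nakajo, Shimoji and Takahashi [9] joined the two schemes by means of the parameter $a$, and in [9, Theorems 3.3 and 3.4] they weakened the assumption to $\sum\lambda_n^2=\infty$. Later abstract treatments, such as [6, Section 4.3] and [8], give the square summability of the steps, which leads to the same condition. We know of no weaker published condition for (1).

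For the ordinary proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$, Brézis and Lions [4] proved weak convergence to a zero when $\sum\lambda_n^2=\infty$, and also when $\sum\lambda_n=\infty$ and $A$ is a subdifferential. Smoothness of $A$ does not help there, since the rotation of the plane by a right angle already requires $\sum\lambda_n^2=\infty$.

Motivated by [4] and [9], we ask which property of $A$ allows the exponent $2$ to be lowered in (1). Here smoothness does help. For operators $A:H\to H$ which are $\nu$-Hölder continuous on bounded sets, $0<\nu\le1$, we obtain the sufficient conditions

$$\sum_{n=0}^\infty\lambda_n^{2-\nu}=\infty\quad\text{for monotone operators},\qquad \sum_{n=0}^\infty\lambda_n^{2/(1+\nu)}=\infty\quad\text{for convex gradients}$$

(Theorem 3.2). When $a=1$ and $\{\lambda_n\}$ is nonincreasing, the first is necessary for convergence on its whole class if $\dim H=\infty$, and the second if $\dim H\ge2$ (Theorem 4.5). The order of the steps also matters: every positive null sequence with divergent sum has a rearrangement which works for all $\nu\ge1/2$ (Theorem 3.3).

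The schemes of [9] allow square summable errors, with $x_n+\varepsilon_n$ in place of $x_n$ in the definitions of $y_n$ and $C_n$. These have to be excluded here. Indeed, the errors $\varepsilon_n=\lambda_nAx_0$ give $x_n=x_0$ for all $n$, and they are square summable whenever $\{\lambda_n\}$ is.

## 2. Preliminaries and Lemmas

From now on, $A:H\to H$ is monotone and uniformly continuous on bounded sets. Then $A$ is bounded on bounded sets and maximal monotone, so that $Ay=0$ if and only if $(Az,z-y)\ge0$ for all $z\in H$; see [3]. We write $t_+=\max\{t,0\}$. The letter $K$ denotes positive constants which are independent of the running indices and may change from line to line.

For a sequence generated by (1), put
$$\kappa=\frac{1+a}{2}\in(0,1],\qquad v_n=Ay_n=\frac{x_n-y_n}{\lambda_n},\qquad r_n=\|x_n-x_0\|.$$
Then $C_n=\{z\mid (v_n,x_n-z)\ge\kappa\lambda_n\|v_n\|^2\}$. The first lemma is well known [2, 9].

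**Lemma 2.1.** *If $F\neq\emptyset$, then $\{x_n\}$ is well defined, and*
$$\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2,\qquad \|z_0-x_n\|^2\le\|z_0-x_0\|^2-r_n^2 .$$

*Proof.* Monotonicity gives $F\subset C_n$. Since $Q_0=H$ and $C_n\cap Q_n\subset Q_{n+1}$, induction gives $F\subset Q_n$. The two inequalities say that $x_{n+1}$ and $z_0$ belong to $Q_n$. ∎

The next lemma restates Haugazeau's description [7] of a single step.

**Lemma 2.2.** *Let $x,v\in H$ and $\delta>0$. Suppose that $X=\{z\mid (v,x-z)\ge\delta,\ (x,z-x)\ge0\}$ is nonempty, and let $x'=P_X(0)$. Then there are $\alpha\ge0$ and $\beta>0$ such that*
$$x'=\alpha x-\beta v,\qquad \alpha(x,x'-x)=0,\qquad (v,x-x')=\delta.$$
*Moreover:*

(i) $(x',z-x')=\alpha(x,z-x)+\beta\{(v,x-z)-\delta\}$ *for all* $z\in H$;

(ii) $\|x'\|(\|x'\|-\|x\|)\le\beta\delta\le\|x'\|^2-\|x\|^2$, *with equality on the right if* $\alpha>0$;

(iii) *if $x\ne0$ and $v^\perp$ is the component of $v$ orthogonal to $x$, then*
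$$\delta=\beta\|v^\perp\|^2-\frac{(v,x)(x,x'-x)}{\|x\|^2}.$$

*Proof.* The constraints are affine, so Kuhn–Tucker multipliers $\alpha,\beta\ge0$ exist. If $\beta=0$, then $(x',x'-x)=0\le(x,x'-x)$. This gives $x'=x$, although $x\notin X$. Hence $\beta>0$ and the first constraint is active. Now (i) follows by substitution. With $z=x$ it gives
$$\beta\delta=(x',x'-x)=\|x'\|^2-\|x\|^2-(x,x'-x),$$
which proves (ii). For (iii), take the inner product of $v$ with $x-x'=\beta v^\perp-(x,x'-x)x/\|x\|^2$. ∎

We also need a standard Hölder variant of the Baillon–Haddad inequality [1], in local form.

**Lemma 2.3.** *Let $f:H\to\mathbf R$ be convex and differentiable, and let $A=\nabla f$ be $\nu$-Hölder continuous on bounded sets. Then, on each bounded set,*
$$\|Ax-Ay\|^{1+1/\nu}\le K(x-y,Ax-Ay).$$

*Proof.* Let $\|x\|,\|y\|\le R$ and $h=Ax-Ay\ne0$. Let $L$ be a Hölder constant of $A$ on the ball of radius $3R$ about $0$. Put $\rho=(\|h\|/(2L))^{1/\nu}\le2R$ and $z=x-\rho h/\|h\|$. Then
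$$f(y)+(Ay,z-y)\le f(z)\le f(x)+(Ax,z-x)+L\rho^{1+\nu}\le f(y)+(Ax,z-y)+L\rho^{1+\nu}.$$
Hence $(h,x-y)\ge\rho\|h\|-L\rho^{1+\nu}=\rho\|h\|/2$. ∎

*In the rest of this section we assume that $F\ne\emptyset$ and that $\{x_n\}$ does not converge strongly to $z_0$.* After a translation, $x_0=0$.

By Lemma 2.1, $r_n$ increases to some $r<\|z_0\|$. Thus $x_n\notin F$ and $v_n\ne0$. Since $\kappa\lambda_n\|v_n\|\le\|x_{n+1}-x_n\|\to0$, we have $x_n-y_n\to0$ and $\|y_n\|\to r$. If a subsequence of $\{v_n\}$ tended to $0$, a weak cluster point of $\{y_n\}$ would be a zero of norm at most $r$, which is impossible. Therefore

$$(2)\qquad 0<\inf\|v_n\|\le\sup\|v_n\|<\infty,\qquad\lambda_n\to0 .$$

Apply Lemma 2.2 with $\delta=\kappa\lambda_n\|v_n\|^2$ to write $x_{n+1}=\alpha_nx_n-\beta_nv_n$. Define
$$S_0=0,\qquad S_{n+1}=\alpha_nS_n+\beta_n,\qquad\tau_n=\frac{\beta_n}{S_{n+1}}\in(0,1],\qquad w_{n,k}=\tau_k\prod_{k<j<n}(1-\tau_j)\quad(0\le k<n).$$
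Since $\tau_0=1$, we have $\sum_{k<n}w_{n,k}=1$ for $n\ge1$. Note that $\tau_n<1$ implies $\alpha_n>0$. Lemma 2.2 (i) and induction give

$$(3)\qquad (x_n,z-x_n)=S_n\sum_{k<n}w_{n,k}\{(v_k,y_k-z)+(1-\kappa)\lambda_k\|v_k\|^2\}$$

for all $z\in H$. In particular, $x_n=-S_n\sum_{k<n}w_{n,k}v_k$.

Put $m_{jk}=(y_j-y_k,v_j-v_k)\ge0$. For nonnegative weights $p_k$ with sum $1$, expansion gives the identity behind the transportation formula of [5]:

$$(4)\qquad \frac12\sum_{j,k}p_jp_km_{jk}=\sum_kp_k\Big(v_k,\,y_k-\sum_jp_jy_j\Big).$$

With $\bar y_n=\sum_{k<n}w_{n,k}y_k$ and $M_n=\frac12\sum_{j,k<n}w_{n,j}w_{n,k}m_{jk}$, we obtain from (3) and (4)

$$(5)\qquad \frac{(x_n,\bar y_n-x_n)}{S_n}=M_n+(1-\kappa)\sum_{k<n}w_{n,k}\lambda_k\|v_k\|^2 .$$

We shall also use the identity

$$(6)\qquad 2(x_n,x_n-y_k)=\|x_n-x_k\|^2+r_n^2-r_k^2+2\lambda_k(x_n,v_k).$$

**Lemma 2.4.** $0<\inf_{n\ge1}S_n\le\sup_{n\ge1}S_n<\infty$.

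*Proof.* The lower bound follows from $0<r_1\le r_n\le S_n\sup\|v_k\|$. Suppose that $S_{n_i}\to\infty$.

We begin with the usual ergodic argument (cf. [4]). By (3) and monotonicity, $(Az,\bar y_n-z)\le(x_n,z-x_n)/S_n$ for all $z$. So the weak cluster points of $\{\bar y_{n_i}\}$ lie in $F$, and $\limsup\|\bar y_n\|>r$. If $\sum\tau_n=\infty$, then $w_{n,k}\to0$ for each $k$, which gives $\limsup\|\bar y_n\|\le r$. Hence $\sum\tau_n<\infty$.

Choose $N$ such that $\tau_n<1$ for $n\ge N$, and put $\pi_n=\prod_{j\ge n}(1-\tau_j)$ and $w_k=\tau_k\pi_{k+1}$. Then $w_k=\pi_nw_{n,k}$ for $k<n$, and $w_k>0$ for $k\ge N$. The left side of (5) tends to $0$ along $\{n_i\}$. It follows that $\kappa=1$ and that $m_{jk}=0$ for $j,k\ge N$.

Multiplying (3) by $\pi_n/S_n$ and letting $n=n_i\to\infty$, we get $\sum_{k\ge0}w_k(v_k,y_k-z)=0$. So (3) can be rewritten, for $n\ge N$ and $z\in H$, as

$$(7)\qquad \frac1{T_n}\sum_{k\ge n}w_k(v_k,y_k-z)=\mu_n(x_n,x_n-z),\qquad\text{where } T_n=\sum_{k\ge n}w_k,\quad\mu_n=\frac{\pi_n}{S_nT_n}>0 .$$

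In particular, $T_n^{-1}\sum_{k\ge n}w_kv_k=\mu_nx_n$. At $z=T_n^{-1}\sum_{k\ge n}w_ky_k$, the left side of (7) vanishes by (4). By (6), this means that

$$(8)\qquad \sum_{k\ge n}w_k\{\|x_n-x_k\|^2+2\lambda_k(x_n,v_k)\}=\sum_{k\ge n}w_k(r_k^2-r_n^2).$$

From (2) and (8) we get $T_n^{-1}\sum_{k\ge n}w_k\|y_n-y_k\|^2\to0$. Uniform continuity and boundedness then give $T_n^{-1}\sum_{k\ge n}w_k\|v_n-v_k\|\to0$, and hence $v_n-\mu_nx_n\to0$. Uniform continuity also gives $v_{n+1}-v_n\to0$. Thus, as $k\to\infty$,
$$(x_k,v_k)=r\|v_k\|+o(1),\qquad \frac{\|v_k\|^2}{\mu_{k+1}}=r\|v_k\|+o(1).$$

The expression in braces in (8) is at least
$$2\lambda_k(x_k,v_k)-\lambda_k^2\|v_k\|^2=\lambda_k(2r\|v_k\|+o(1)).$$
On the other hand, $r_{k+1}^2-r_k^2=\beta_k\lambda_k\|v_k\|^2$ for $k\ge N$ by Lemma 2.2 (ii), and $\beta_kT_{k+1}=w_k/\mu_{k+1}$. So the right side of (8) equals
$$\sum_{k\ge n}(r_{k+1}^2-r_k^2)T_{k+1}=\sum_{k\ge n}w_k\lambda_k(r\|v_k\|+o(1)).$$
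Since $r\inf\|v_k\|>0$, this contradicts (8) for large $n$. ∎

For $n\ge1$, we introduce the weighted means
$$\ell_n=\sum_{k<n}w_{n,k}\lambda_k,\qquad m_n=\sum_{k<n}w_{n,k}m_{kn},$$
$$d_n=\sum_{k<n}w_{n,k}\|y_n-y_k\|^2,\qquad D_n=\sum_{k<n}w_{n,k}\|v_n-v_k\|^2 .$$
The next lemma says that the points which carry the weight lie near $y_n$. When $A$ is smooth, this makes the boundaries of $C_n$ and $Q_n$ nearly parallel, and so forces a large $\tau_n$.

**Lemma 2.5.** *The following hold:*

(i) $\sum_{n\ge1}\tau_n\{\lambda_n+\ell_n+(1-\tau_n)m_n\}<\infty$;

(ii) $d_n\le K(\ell_n+\lambda_n^2)$;

(iii) $\lambda_n\le K\tau_nD_n$ *whenever* $\tau_n<1$.

*Proof.* Since $r_k\le r_n$ for $k<n$, (5) and (6) yield

$$(9)\qquad 2S_nM_n+\sum_{k<n}w_{n,k}\|x_n-x_k\|^2\le-2\sum_{k<n}w_{n,k}\lambda_k(x_n,v_k)\le K\ell_n .$$

Together with (2) and $y_k=x_k-\lambda_kv_k$, this proves (ii).

By Lemma 2.2 (ii), (2) and Lemma 2.4, we have $\tau_n\lambda_n\le K(r_{n+1}^2-r_n^2)$, so that $\sum\tau_n\lambda_n<\infty$. From $\tau_n\ell_n=\ell_n-\ell_{n+1}+\tau_n\lambda_n$ we get $\sum\tau_n\ell_n<\infty$. Further, $M_{n+1}=(1-\tau_n)^2M_n+\tau_n(1-\tau_n)m_n$, which implies
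$$\tau_n(1-\tau_n)m_n\le M_{n+1}-M_n+2\tau_nM_n .$$
The sequence $\{M_n\}$ is bounded, and $M_n\le K\ell_n$ by (9). Summation proves (i).

If $\tau_n<1$, then $(x_n,x_{n+1}-x_n)=0$. Lemma 2.2 (iii) and the convexity of $\|\cdot\|^2$ give
$$\kappa\lambda_n\|v_n\|^2=\beta_n\|v_n^\perp\|^2\le\beta_n\Big\|v_n+\frac{x_n}{S_n}\Big\|^2\le S_{n+1}\tau_nD_n .$$
So (iii) follows from (2) and Lemma 2.4. ∎

## 3. Strong Convergence Theorems

Let $\varphi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and positive on $(0,\infty)$. Then $s/\varphi(s)$ is nondecreasing on $(0,\infty)$. We consider operators $A$ such that every bounded set admits a constant $L$ with

$$(10)\qquad\|Ax-Ay\|^2\le L\,\varphi\big((x-y,Ax-Ay)+\|x-y\|^2\big)$$

for all $x,y$ in that set. In this section, $a\in(-1,1]$ and $x_0\in H$ are arbitrary, and $\{\lambda_n\}$ need not be monotone.

**Theorem 3.1.** *Let $A:H\to H$ be monotone and uniformly continuous on bounded sets, with $A^{-1}0\ne\emptyset$. If $A$ satisfies* (10) *and*
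$$\sum_{n=0}^\infty\frac{\lambda_n^2}{\varphi(\lambda_n)}=\infty,$$
*then the sequence generated by* (1) *converges strongly to $P_{A^{-1}0}(x_0)$.*

*Proof.* Suppose not. Then (2) and Lemma 2.5 apply. For $n\ge1$, put $\sigma_n=\lambda_n+m_n+d_n$. By (10) and Jensen's inequality, $D_n\le L\varphi(\sigma_n)$. If $\tau_n\le1/2$, Lemma 2.5 (iii) and (ii) give
$$\frac{\lambda_n^2}{\varphi(\lambda_n)}\le\frac{\lambda_n\sigma_n}{\varphi(\sigma_n)}\le K\tau_n\sigma_n\le K\tau_n\{\lambda_n+\ell_n+(1-\tau_n)m_n\}.$$
If $\tau_n>1/2$, then $\lambda_n^2/\varphi(\lambda_n)\le K\tau_n\lambda_n$, because $\{\lambda_n/\varphi(\lambda_n)\}$ is bounded. By Lemma 2.5 (i), the series converges, contrary to the assumption. ∎

For Hölder continuous operators, we obtain an improvement of the error-free case of [9, Theorems 3.3 and 3.4].

**Theorem 3.2.** *Let $0<\nu\le1$. Let $A:H\to H$ be monotone and $\nu$-Hölder continuous on bounded sets, with $A^{-1}0\ne\emptyset$. Assume one of the following:*

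(i) $\sum_{n=0}^\infty\lambda_n^{2-\nu}=\infty$;

(ii) *$A$ is the gradient of a convex function and* $\sum_{n=0}^\infty\lambda_n^{2/(1+\nu)}=\infty$.

*Then the sequence generated by* (1) *converges strongly to $P_{A^{-1}0}(x_0)$.*

*Proof.* In case (i), apply Theorem 3.1 with $\varphi(s)=s^\nu$. In case (ii), Lemma 2.3 allows $\varphi(s)=s^{2\nu/(1+\nu)}$. ∎

A still weaker condition suffices if the steps may be reordered.

**Theorem 3.3.** *Every sequence of positive numbers which tends to $0$ and has a divergent sum admits a rearrangement $\{\lambda_n\}$ with the following property. For every monotone $A:H\to H$ which has a zero and is $\frac12$-Hölder continuous on bounded sets, the sequence generated by* (1) *converges strongly to $P_{A^{-1}0}(x_0)$.*

*Proof.* Divide the terms into two families, called marked and unmarked, each with a divergent sum. For each marked term $\lambda$ in turn, write down:

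- the first unused unmarked term;
- a finite run of unused unmarked terms, each at most $\lambda^2$, whose sum is at least $1/\lambda$;
- the term $\lambda$ itself.

This defines a rearrangement $\{\lambda_n\}$.

Suppose that convergence fails for some $A$, $a$ and $x_0$. Since $\{D_k\}$ and $\{\lambda_k\}$ are bounded, Lemma 2.5 (iii) gives $c>0$ with $\tau_k\ge c\lambda_k$ for all $k$. Let $\lambda_n$ be marked. The weights $w_{n,k}$ of the indices preceding its run have sum at most $\exp(-c/\lambda_n)$. Hence
$$\ell_n\le\lambda_n^2+K\exp(-c/\lambda_n)\le K\lambda_n^2 .$$
By Hölder continuity and Lemma 2.5 (ii), $D_n\le K\sqrt{d_n}\le K\lambda_n$. Lemma 2.5 (iii) now gives $\tau_n\ge1/K$. By Lemma 2.5 (i), the marked terms have a finite sum, which is a contradiction. ∎

## 4. Necessity of the Conditions

In this section, $a=1$ and $\{\lambda_n\}$ is nonincreasing. Replacing $\lambda_n$ by $c\lambda_n$ and $A$ by $A/c$ does not change (1), so we may assume $\lambda_0\le1/8$. Put $\epsilon=\sqrt{\lambda_1}/4$. Then $\epsilon^2\le1/128$.

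Let $H=E\oplus\mathbf Re$, where $e$ is a unit vector orthogonal to the Hilbert space $E$. Let $B:E\to E$ be monotone and $\nu$-Hölder continuous, with $B0=0$ and $\|Bu\|\le\epsilon$ for all $u\in E$. Define
$$A_0(u+te)=Bu-e .$$
Given $s_1\in E$ with $\|s_1\|\le\epsilon$, put $x_0=0$ and $x_1=s_1+e$, and define $x_{n+1}$ for $n\ge1$ by (1) with the operator $A_0$. We call this a *model sequence*, and write
$$x_n=u_n+t_ne,\qquad s_n=\frac{u_n}{t_n},\qquad \eta_n=(I+\lambda_nB)^{-1}u_n,\qquad b_n=B\eta_n .$$
Thus $y_n=\eta_n+(t_n+\lambda_n)e$ and $v_n=b_n-e$. Also, $\|\eta_n\|\le\|u_n\|$ and $(b_n,u_n)\ge0$.

If $t_n>0$, then $Te$ satisfies the inequalities defining $C_n$ and $Q_n$ strictly for large $T$. So Lemma 2.2 gives $x_{n+1}=\alpha_nx_n-\beta_nv_n$ and $t_{n+1}=\alpha_nt_n+\beta_n>0$. Hence the model sequence is well defined. In this section we put $\tau_n=\beta_n/t_{n+1}\in(0,1]$. As before, $\tau_n<1$ implies $\alpha_n>0$, and $r_n=\|x_n\|$ is nondecreasing.

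**Lemma 4.1.** *For every $n\ge1$, the following hold:*

(i) $s_{n+1}=(1-\tau_n)s_n-\tau_nb_n$ *and* $\|s_n\|\le\epsilon$;

(ii) $t_n\ge1$ *and* $t_n+\lambda_n\ge1+8\epsilon^2$;

(iii) $r_{n+1}-r_n\le2\tau_n\lambda_n$;

(iv) $\tau_n\|b_n\|^2\le2\lambda_n$ *and* $\tau_n\ge4\lambda_n/t_n$.

*Proof.* Assertion (i) follows from $u_{n+1}=\alpha_nu_n-\beta_nb_n$ and induction. Assertion (ii) is clear for $n=1$. Since $x_2\in C_1$,
$$\sqrt{1+\epsilon^2}\,r_2\ge(-v_1,x_2)\ge(-v_1,y_1)\ge1+\lambda_1-\epsilon^2=1+15\epsilon^2 .$$
So $t_n\ge r_2/\sqrt{1+\epsilon^2}\ge1+8\epsilon^2$ for $n\ge2$. Lemma 2.2 (ii) gives (iii), because $r_{n+1}\ge t_{n+1}$ and $\|v_n\|^2\le2$. In particular, $t_{n+1}\le r_n+1/4\le2t_n$.

Since $(v_n,x_n)<0$, Lemma 2.2 (iii) gives $\beta_n\|v_n^\perp\|^2\le\lambda_n\|v_n\|^2$, with equality if $\tau_n<1$. We have
$$\|v_n^\perp\|^2=\frac{\|b_n+s_n\|^2+\|b_n\|^2\|s_n\|^2-(b_n,s_n)^2}{1+\|s_n\|^2}\ge\frac{\|b_n\|^2}{1+\epsilon^2}.$$
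As $\tau_n\le\beta_n$, the first inequality of (iv) follows. The second is clear if $\tau_n=1$. Otherwise, $\|v_n^\perp\|\le\|b_n+s_n\|\le2\epsilon$ gives $\tau_n\ge\lambda_n/(4\epsilon^2t_{n+1})\ge4\lambda_n/t_n$. ∎

The operator $A_0$ has no zero, and $x_1$ was chosen freely. The next lemma turns a bounded model sequence into a true sequence of type (1).

**Lemma 4.2.** *Suppose that a model sequence satisfies $\sum\tau_n\lambda_n<\infty$. Then there is a convex function $f$ with Lipschitz continuous gradient such that $A=A_0+\nabla f$ has a zero, the sequence generated by* (1) *for $A$ from $x_0=0$ is the model sequence, and $\operatorname{dist}(x_n,A^{-1}0)\ge1$ for all $n$.*

*Proof.* By Lemma 4.1 (iii), $R=\sup_{n\ge1}(t_n+\lambda_n)$ is finite. Write
$$q=\frac{x_1}{\lambda_0}+A_0x_1=q_0(\sigma+e),$$
where $q_0=1/\lambda_0-1>0$ and $\sigma\in E$. Then $\|\sigma\|\le\epsilon(1+\lambda_0)/(1-\lambda_0)\le2\epsilon$. Define
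$$Ax=A_0x-\Big(1-\frac{(\sigma+e,\,x-x_1)}{\epsilon^2}\Big)_+q+\big((x,e)-R\big)_+e .$$
The two added terms are Lipschitz continuous gradients of convex functions.

We have $Ax_1=-x_1/\lambda_0$. Hence $J_{\lambda_0}0=x_1$, and the first step of (1) produces $x_1$. If $y=\eta+he$ with $\eta\in E$, $\|\eta\|\le\epsilon h$ and $h\ge1+8\epsilon^2$, then
$$(\sigma+e,y-x_1)\ge(1-2\epsilon^2)h-1-2\epsilon^2\ge\epsilon^2 .$$
By Lemma 4.1, this applies to each $y_n$ with $n\ge1$. So $Ay_n=A_0y_n$, and (1) reproduces the model sequence. It also applies to $(R+1)e$, which is therefore a zero of $A$. Finally, $(Az,e)=0$ implies $(z,e)\ge R+1$, whereas $(x_n,e)\le R$. ∎

We treat gradients first. The example is an orbit which jumps back and forth across the line $\mathbf Re$.

**Theorem 4.3.** *Let $a=1$ and $0<\nu<1$. Let $\{\lambda_n\}$ be nonincreasing with $\sum\lambda_n^{2/(1+\nu)}<\infty$. Then there is a convex function on $\mathbf R^2$ whose gradient $A$ is $\nu$-Hölder continuous on bounded sets and has a zero, and for which the sequence generated by* (1) *from $x_0=0$ satisfies $\operatorname{dist}(x_n,A^{-1}0)\ge1$ for all $n$.*

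*Proof.* Let $E=\mathbf R$ and $Bu=\epsilon\operatorname{sgn}(u)\min\{|u|,1\}^\nu$. Then $A_0$ is the gradient of a convex function. By Lemma 4.2, it suffices to find $s_1\in[-\epsilon,\epsilon]$ with $\sum\tau_n\lambda_n<\infty$.

Each $u_n$ is an odd function of $s_1$. It is continuous, since the projection onto a set given by two strictly feasible affine inequalities depends continuously on their coefficients. The numbers $u_n,s_n,\eta_n,b_n$ have the same sign. If $\tau_n=1$, then $u_{n+1}=-t_{n+1}b_n$. If $\tau_n<1$, then $x_{n+1}-x_n\perp x_n$ and $(v_n,x_n-x_{n+1})=\lambda_n\|v_n\|^2$, so that

$$(11)\qquad u_{n+1}=u_n-\lambda_n\frac{1+b_n^2}{b_n+s_n}.$$

Put $\rho_n=(\lambda_n/\epsilon)^{1/(1+\nu)}$ and $c=6^{-1/\nu}$. The sequence $\{\rho_n\}$ is nonincreasing and square summable. We claim that there is $N$, independent of $s_1$, such that the following statements and their mirror images hold for $n\ge N$:

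(a) if $0<u_n\le c\rho_n$, then $|u_{n+1}|\ge2u_n$;

(b) if $c\rho_n\le u_n\le2\rho_n$, then $\tau_n\lambda_n\le K\rho_n^2$;

(c) if $u_n=c\rho_n$, then $u_{n+1}\le-2\rho_n$, and if $u_n=2\rho_n$, then $u_{n+1}>0$.

Indeed, uniformly for $0<u_n\le2\rho_n$, we have
$$\frac{s_n}{b_n}\le\frac{u_n}{b_n}=\frac{\eta_n^{1-\nu}}{\epsilon}+\lambda_n\to0 .$$
This gives (a) when $\tau_n=1$. When $\tau_n<1$ in (a), we use $b_n+s_n\le2\epsilon(c\rho_n)^\nu$ in (11) and get $u_{n+1}\le u_n-3\rho_n\le-2\rho_n$.

Next, let $u_n=\xi\rho_n$ with $c\le\xi\le2$. Since $\lambda_nb_n=o(\rho_n)$, we have $b_n=\epsilon(\xi\rho_n)^\nu(1+o(1))$ uniformly. Lemma 4.1 (iv) gives $\tau_n\le K\rho_n^{1-\nu}<1$ for large $n$, which proves (b). Then (11) gives $u_{n+1}=\rho_n(\xi-\xi^{-\nu}+o(1))$, which proves (c).

If $s_1\ne0$ is small enough, then $u_1,\dots,u_N$ are so small that (11) fails for every $n<N$, because (11) implies $|u_{n+1}-u_n|\ge\lambda_n/(2\epsilon)$. So $\tau_n=1$ for these $n$, and $u_N\ne0$. By (a), $|u_m|>c\rho_m$ for some $m\ge N$. By continuity, another value of $s_1$ gives $|u_m|=c\rho_m$, and then $|u_{m+1}|\ge2\rho_{m+1}$ by (c).

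Put $X_n=[c\rho_n,2\rho_n]$. Since $u_{m+1}$ vanishes at $s_1=0$, it maps some compact interval $I_{m+1}$ of values of $s_1$ onto $X_{m+1}$ or $-X_{m+1}$. Suppose that $u_n(I_n)=\pm X_n$. By (c),
$$u_{n+1}(I_n)\supset\mp[0,2\rho_n]\supset\mp X_{n+1}.$$
So there is a compact interval $I_{n+1}\subset I_n$ with $u_{n+1}(I_{n+1})=\mp X_{n+1}$. For $s_1\in\bigcap_nI_n$, (b) gives $\sum\tau_n\lambda_n<\infty$. ∎

For general monotone operators, we use infinitely many planar rotations, with faster rotations on smaller discs.

**Theorem 4.4.** *Let $a=1$ and $0<\nu<1$. Let $\{\lambda_n\}$ be nonincreasing with $\sum\lambda_n^{2-\nu}<\infty$. Then there is a monotone operator $A:\ell^2\to\ell^2$ which is $\nu$-Hölder continuous on bounded sets and has a zero, and for which the sequence generated by* (1) *from $x_0=0$ satisfies $\operatorname{dist}(x_n,A^{-1}0)\ge1$ for all $n$.*

*Proof.* We first construct $B$. Regard $\mathbf C$ as a real Hilbert space, and put
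$$\psi(\rho)=\frac{(\rho-1)_+}{2-\rho}\quad(0\le\rho<2),\qquad G(b)=(\psi(|b|)-i)b\quad(|b|<2).$$
The map $G$ is monotone, being the sum of a convex gradient and a skew linear map. It commutes with rotations, and $|G(b)|$ increases strictly from $0$ to $\infty$ with $|b|$. So it is a homeomorphism onto $\mathbf C$. Its inverse $g$ is monotone, with $g(0)=0$ and $|g|<2$.

On the unit disc, $G$ is an isometry. For $1<|b|=\rho<2$, its derivative in the polar frame is
$$\begin{pmatrix}p&1\\-1&\psi\end{pmatrix},\qquad p=\psi+\rho\psi'\ge\psi .$$
The inverse matrix has norm at most $(1+p)/(1+p\psi)$. This is at most $1$ if $\psi\ge1$. If $\psi<1$, then $\rho<3/2$ and $p<7$. Hence $g$ is $8$-Lipschitz.

Let $E$ be the real Hilbert space of square summable complex sequences $z=(z_j)_{j\ge1}$. Put $\theta_j=\gamma2^{-\nu j}$, where $\gamma>0$ is so small that $4\sum\theta_j^2\le\epsilon^2$. Define
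$$(Bz)_j=\theta_j\,g(2^jz_j).$$
Then $B$ is monotone, $B0=0$ and $\|Bz\|\le\epsilon$. For $h=\|z-z'\|$, splitting the sum at $2^jh=1$ gives
$$\|Bz-Bz'\|^2\le\sum_j\theta_j^2\min\{4,\,8\cdot2^jh\}^2\le Kh^{2\nu}.$$
Take the model sequence with $s_1=(\theta_j)_{j\ge1}$. By Lemma 4.2, it suffices to prove that $\sum\tau_n\lambda_n<\infty$.

Put $L_j=2^j\theta_j$, so that $L_j\to\infty$. Fix $j$ with $L_j\ge8$, and let $s,b,s'$ denote the $j$-th coordinates of $s_n,b_n,s_{n+1}$. We have $|b|\le2\theta_j$, and $|s|\le2\theta_j$ by Lemma 4.1 (i). The equation $u_n=\eta_n+\lambda_nb_n$ reads

$$(12)\qquad t_ns=\Big(\lambda_n+\frac{\psi(|b|/\theta_j)-i}{L_j}\Big)b .$$

Put
$$Z_n=2^{j+2}r_n|s|,\qquad V_n=\min\{0,\log Z_n^2\},\qquad\chi_n=\lambda_n^2+L_j^{-2}\le\frac1{32}.$$
Since $Z_1\ge4L_j$, we have $V_1=0$. We claim that

$$(13)\qquad V_{n+1}\ge\min\{0,\,V_n+\tau_n-16\chi_n\}.$$

In particular, every $V_n$ is finite.

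Suppose first that $|b|\ge\theta_j$. From $s'=s-\tau_n(s+b)$ and (12), we get
$$4\theta_j|s'|\ge\big|\operatorname{Im}\big(s'\,\overline{(s+b)}\big)\big|=|\operatorname{Im}(s\bar b)|=\frac{|b|^2}{t_nL_j}.$$
So $Z_{n+1}\ge r_{n+1}/t_n\ge1$, and $V_{n+1}=0$.

Suppose next that $|b|<\theta_j$. Then (12) gives $|b|^2=t_n^2|s|^2/\chi_n$ and $\operatorname{Re}(s\bar b)=\lambda_n|b|^2/t_n$. Using $\tau_n\ge4\lambda_n/t_n$ and $t_n\ge1$, we obtain
$$\begin{aligned}|s'|^2&=(1-\tau_n)^2|s|^2+\Big(\tau_n^2-2\tau_n(1-\tau_n)\frac{\lambda_n}{t_n}\Big)|b|^2\\&\ge\Big(1-2\tau_n+\frac{\tau_n^2}{2\chi_n}\Big)|s|^2\ge(1+2\tau_n-8\chi_n)|s|^2 .\end{aligned}$$
Now (13) follows from $r_{n+1}\ge r_n$ and the inequality $\log(1+x)\ge\min\{x/2,2x\}$ for $-1/4\le x\le2$.

Let $N_j=\{n\ge1\mid 4^{-j-1}<\lambda_n\le4^{-j}\}$, and let $n\in N_j$. If $V_n\le-1$, then (13) gives $\tau_n\le V_{n+1}-V_n+16\chi_n$. If $V_n>-1$, then $Z_n>1/2$, and so $t_n|s|\ge r_n|s|/2\ge2^{-j-4}$. Since $\lambda_n\le1/L_j$, we have $\sqrt{\chi_n}\le2/L_j$. Thus either $|b|\ge\theta_j$ or $|b|=t_n|s|/\sqrt{\chi_n}\ge\theta_j/32$. In both cases, Lemma 4.1 (iv) gives
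$$\tau_n\le2^{11}\,4^{-j}\theta_j^{-2}\le2^{11}\chi_n .$$
By (13), we also have $V_{n+1}-V_n+16\chi_n\ge0$ for every $n\ge1$. Therefore the quantity $V_{n+1}-V_n+2^{12}\chi_n$ is always nonnegative, and it is at least $\tau_n$ when $n\in N_j$.

Let $n_j$ be the number of $n\ge1$ with $\lambda_n>4^{-j-1}$. Since $\{\lambda_n\}$ is nonincreasing, $N_j\subset\{1,\dots,n_j\}$. Summing over $1\le n\le n_j$ and using $V_{n_j+1}\le0=V_1$, we get
$$\sum_{n\in N_j}\tau_n\le2^{12}\Big(\sum_{n\ge1}\lambda_n^2+n_jL_j^{-2}\Big).$$
The sets $N_j$ with $L_j\ge8$ cover all but finitely many $n$, and $L_j^{-2}=\gamma^{-2}4^{-(1-\nu)j}$. Hence
$$\sum_n\tau_n\lambda_n\le K+K\sum_jn_j4^{-(2-\nu)j}=K+K\sum_n\ \sum_{j:\,4^{-j}<4\lambda_n}4^{-(2-\nu)j}\le K+K\sum_n\lambda_n^{2-\nu}<\infty .\qquad∎$$

Combining these results, we obtain the exact conditions.

**Theorem 4.5.** *Let $a=1$ and $0<\nu\le1$, and let $\{\lambda_n\}\subset(0,\infty)$ be nonincreasing. Let $\mathcal M_\nu$ be the class of monotone operators $A:H\to H$ which have a zero and are $\nu$-Hölder continuous on bounded sets. Let $\mathcal G_\nu$ consist of those members which are gradients of convex functions.*

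(i) *If $\dim H=\infty$, then the sequence generated by* (1) *converges strongly to $P_{A^{-1}0}(x_0)$ for all $A\in\mathcal M_\nu$ and $x_0\in H$ if and only if $\sum_{n=0}^\infty\lambda_n^{2-\nu}=\infty$.*

(ii) *If $\dim H\ge2$, then it does so for all $A\in\mathcal G_\nu$ and $x_0\in H$ if and only if $\sum_{n=0}^\infty\lambda_n^{2/(1+\nu)}=\infty$.*

*Proof.* Sufficiency is Theorem 3.2. A counterexample $A$ on a closed subspace $H_0$ gives the counterexample $AP_{H_0}$ on $H$. So, for $\nu<1$, necessity follows from Theorems 4.3 and 4.4. For $\nu=1$, suppose that $R=\sum\lambda_n<\infty$, and take $At=(t-R)_+-1$ on $\mathbf R$ with $x_0=0$. Then $x_n=\sum_{k<n}\lambda_k\le R$, while the only zero is $R+1$. ∎

**Remark 4.6.** Let $\lambda_n=1/(n+1)$. For the function in Theorem 4.3, the ordinary proximal point algorithm converges to a minimizer by [4], but the hybrid method does not. For the rotation of the plane by a right angle and $x_0\ne0$, the hybrid method converges to the zero by Theorem 3.2. The ordinary algorithm does not, since $\prod(1+\lambda_n^2)<\infty$. So, even in $\mathbf R^2$, convergence of neither method implies that of the other. Theorem 3.3, applied to the same sequence, shows that the word "nonincreasing" cannot be removed from Theorem 4.5 when $1/2\le\nu<1$.

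**Remark 4.7.** The proof of Theorem 4.4 uses infinitely many coordinates. For $\mathcal M_\nu$ with $0<\nu<1$ and $2\le\dim H<\infty$, under the other assumptions of Theorem 4.5, we have shown that $\sum\lambda_n^{2-\nu}=\infty$ is sufficient and that $\sum\lambda_n^{2/(1+\nu)}=\infty$ is necessary. We do not know the exact condition in that case.
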